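\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathbb M}
\newcommand{\A}{\mathcal A}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Rotational Flows In A Forward-Backward System]
{Rotational Flows With Barotropic Pressure In A Forward-Backward Navier-Stokes System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Luo and Song solved a forward-backward variant of the compressible Navier-Stokes equations on $\T^3$, for gradient velocities and a bounded smoothing pressure, by reducing it to a Mean Field Game. We remove the gradient structure and allow the local pressure $a\rho^\gamma$. For $1<\gamma<1+2/d$, classical solutions exist on $\T^d$ and on $\R^d$ for every time horizon and for bounded H\"older data of any size, provided a Fisher-type information of the terminal density is finite. We also cover $\gamma=1$ on the torus for positive terminal densities, and $\gamma=1+2/d$ when $a$ is small relative to the squared viscosity. On $\R^d$ the exponent $1+2/d$ cannot be increased.
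\end{abstract}

\maketitle

\section{Introduction}

A barotropic viscous fluid with density $\rho$ and velocity $v$ is modelled by the compressible Navier-Stokes equations (NSE). With the simplest viscous term, they are
\begin{equation}\label{eq:nse}
\begin{array}{l}
(\partial_t+v\cdot\nabla)v=-\rho^{-1}\nabla P(\rho)+\rho^{-1}\nu\Delta v+f,\\
\partial_t\rho+\nabla\cdot(\rho v)=0 .
\end{array}
\end{equation}
The standard pressure law is $P(\rho)=a\rho^\gamma$ with $a>0$. In three dimensions, ideal gases range from the isothermal value $\gamma=1$ to the monatomic value $\gamma=5/3$. For large data and suitable $\gamma$, global weak solutions were constructed by P.-L. Lions (\cite{Lions}) and by Feireisl-Novotn\'y-Petzeltov\'a (\cite{FNP}). More regularity is available for certain models in which the density is also diffused. An example is the work of Huang-Meng-Zhang (\cite{HMZ}) on the initial value problem for a Navier-Stokes-Korteweg system.

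Luo and Song (\cite{LS}) introduced a variant of \eqref{eq:nse} in which the density solves a Fokker-Planck equation (FPK) backward from a terminal value. We study it, with constant viscosity $\nu>0$, in the form
\begin{equation}\label{eq:sys}
\begin{array}{l}
(\partial_t+v\cdot\nabla)v=-\rho^{-1}\nabla P(\rho)+\nu\Delta v+f[\rho],\quad (t,x)\in(0,T)\times\M^d,\\
\partial_t\rho+\nabla\cdot(\rho v)+\nu\Delta\rho=0,\\
v(0,x)=v_0[\rho](x),\quad \rho(T,x)=\mu(x).
\end{array}
\end{equation}
Here $\M^d$ is $\T^d$ or $\R^d$, and square brackets indicate a nonlocal dependence on $\rho$. Theorem 1 of \cite{LS} gives a classical solution on $\T^3$ when $\nu=1/2$, $P=0$, $f=-\nabla p[\rho]$ and $v_0=\nabla h[\rho]$, where the operators $p$ and $h$ are smoothing, uniformly bounded and uniformly continuous. The flows obtained there have neither vorticity nor a local pressure.

Local pressures are well understood as long as the flow is a gradient. Put $v=\nabla u$, $f=0$ and $P=a\rho^\gamma$, and reverse time. Then \eqref{eq:sys} becomes a Mean Field Game (MFG) system in the sense of \cite[Lasry and Lions]{LL} and \cite[Huang, Malham\'e, and Caines]{HMC}, with the Hamilton-Jacobi-Bellman (HJB) equation
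$$-\partial_tu-\nu\Delta u+\tfrac12|\nabla u|^2=-\tfrac{a\gamma}{\gamma-1}\rho^{\gamma-1}.$$
The physical sign $a>0$ is the non-monotone, or focusing, case. After the work of Cirant-Tonon (\cite{CT}), Cirant-Goffi (\cite{CGo}) obtained classical solutions on $\T^d$ for $1<\gamma<1+2/d$. For $\gamma\ge1+2/d$ on $\R^d$, Cirant-Ghilli (\cite{CGh}) showed that solutions may fail to exist. They also proved existence when $(d-2)\gamma<d$ and $a$ is small in terms of the data. In the monotone case $a<0$ no upper bound on $\gamma$ is needed (\cite{CLLP}). Logarithmic couplings with subquadratic Hamiltonians are treated in \cite{GP}.

All these results use the scalar function $u$, which no longer exists when $v_0$ or $f$ has a curl. The theory of mean field Forward-Backward Stochastic Differential Equations (FBSDE) in \cite[Carmona and Delarue]{CD} needs no such function. However, it requires coefficients that are continuous in a Wasserstein distance, and this excludes a local pressure. We know of no earlier large data result for \eqref{eq:sys} with both vorticity and a local pressure.

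This paper provides one. For bounded H\"older data, and a terminal density satisfying the integrability condition (H1) below, we prove the following.
\begin{itemize}
\item On $\T^d$, the system \eqref{eq:sys} with $P=a\rho^\gamma$ has a classical solution whenever $1\le\gamma<1+2/d$, where $\mu>0$ is assumed if $\gamma=1$. The fields $v_0$ and $f$ need not be gradients, and neither $a$, $T$ nor the data need be small. The case $P=0$ contains \cite[Theorem 1]{LS}.
\item The same holds for $\gamma=1+2/d$ if $|a|/\nu^2$ is below a constant depending only on $d$, and for $a<0$ if $\gamma>1$ and $(d-2)\gamma<d$.
\item For $\gamma>1$, and $f$, $v_0$ independent of $\rho$, these results also hold on $\R^d$. There the exponent is sharp: if $a>0$, $\gamma>1+2/d$ and $f=0$, then for every $T$ and every $v_0\in C_b^\infty$ some smooth $\mu$ admits no classical solution.
\end{itemize}

The main estimate concerns the pair formed by $v$ and $z=\nabla\log\rho$. The first is known at $t=0$ and the second at $t=T$. We differentiate $\int\rho\,\Phi(v,z)\,dx$ in time, for a function $\Phi$ that is convex in $v$ and concave in $z$. With these signs both diffusions dissipate, and both unknown boundary terms can be discarded. The use of such a function is modelled on Burkholder's method for martingale transforms (\cite{Bur}). Quadratic $\Phi$ give identities akin to the Bresch-Desjardins entropy (\cite{BD}) and to the second order estimates of MFG theory (\cite{CGo,CGh}).

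This estimate controls the density. Since it carries the weight $\rho$, it says little about $v$ near vacuum. We bound $v$ in a second step, by the adjoint method of Evans (\cite{Ev}) on the time scale $\|v\|_\infty^{-2}$. The nonexistence proof is the virial argument of \cite{CGh}, together with the observation that vorticity enters it with a favourable sign.

\section{The main result}

\subsection{Notations}
Let $d\ge1$ and $\T^d=\R^d/\mathbb Z^d$. We write $|\cdot|_0$ for the supremum norm, $|\cdot|_\eta$ for the norm of the space $C^\eta(\M^d)$ of bounded H\"older functions, and $\|\cdot\|_r$ for the $L^r$ norm in $x$. The class $C^{1,2}$ consists of functions with one continuous derivative in $t$ and two in $x$. The parabolic H\"older and Sobolev spaces are denoted by $C^{l/2,l}$ and $W^{1,2}_r$. We set $\jb y=(1+|y|^2)^{1/2}$ and sum over repeated indices.

Let $\mathcal P$ be the set of probability measures on $\T^d$, with the $1$-Wasserstein distance $d_1$. As in \cite{LS}, the set $\mathcal D=C^{1/2}([0,T],\mathcal P)$ carries the metric
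$$d_{1T}(\rho_1,\rho_2)=\sup_t d_1(\rho_1(t),\rho_2(t)).$$
For a nonnegative $\mu\in W^{1,1}$, define
$$I_q(\mu)=\int_{\{\mu>0\}}|\nabla\mu|^q\mu^{1-q}\,dx .$$
Thus $I_2$ is the Fisher information.

A \emph{classical solution} of \eqref{eq:sys} is a solution $(\rho,v)$ that is bounded and continuous on $[0,T]\times\M^d$ and of class $C^{1,2}$ in $(0,T)\times\M^d$, and for which $\rho(t)$ is a positive probability density for each $t<T$. On the torus we also require $\rho\in\mathcal D$.

\subsection{The problem setting and the main result}
In the following conditions, $\kappa\ge1$ and $\eta\in(0,1)$ are arbitrary constants.
\begin{itemize}
\item[(H1)] $\mu\in C^\eta\cap W^{1,1}$ is a probability density, and $I_q(\mu)<\infty$ for some $q\ge2$ with $q>d-2$.
\item[(H2)] The maps $f:\mathcal D\to C([0,T]\times\T^d,\R^d)$ and $v_0:\mathcal D\to C(\T^d,\R^d)$ are continuous, and
$$\sup_t|f[\rho](t)|_\eta+|v_0[\rho]|_\eta\le\kappa,\quad\forall\rho\in\mathcal D .$$
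If $\M^d=\R^d$, we assume instead that $f$ and $v_0$ are continuous fields, independent of $\rho$, that satisfy this bound.
\item[(H3)] $P\in C^\infty(0,\infty)$ satisfies either
\begin{equation}\label{eq:P1}
|P'(r)|\le\kappa+a_d\,\nu^2r^{2/d},\quad\forall r>0,
\end{equation}
or, for some $\beta>0$ with $(d-2)\beta<2$,
\begin{equation}\label{eq:P2}
\kappa^{-1}r^\beta-\kappa\le-P'(r)\le\kappa(1+r^\beta),\quad\forall r>0 .
\end{equation}
\item[(H4)] Either (a) $\int_0^1|P'(r)|\,r^{-1}dr\le\kappa$, or (b) $\M^d=\T^d$ and $\mu\ge1/\kappa$.
\end{itemize}

\begin{theorem}\label{t:main}
There is a constant $a_d>0$, depending only on $d$, with the following property. If $\nu,T>0$, $\M^d=\T^d$ and {\rm(H1)--(H4)} hold, then \eqref{eq:sys} has a classical solution.

If in addition $\mu$ and $v_0[\rho]$ belong to $C^{2+\eta}$, and either $\mu>0$ or $P=0$, then this solution is of class $C^{1,2}$ on $[0,T]\times\T^d$.
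\end{theorem}

Condition \eqref{eq:P1} requires no monotonicity, and it holds whenever $P'$ is bounded near $0$ and $P'(r)=o(r^{2/d})$ at infinity. On the whole space we can show that this growth is optimal.

\begin{theorem}\label{t:whole}
Let $\nu,T>0$ and $\M^d=\R^d$.
\begin{enumerate}
\item If {\rm(H1)--(H4)} hold, with the same $a_d$, then \eqref{eq:sys} has a classical solution.
\item There is a constant $A_d$, depending only on $d$, such that the following holds. Let $P(r)=ar^\gamma$, where either $\gamma>1+2/d$ and $a>0$, or $\gamma=1+2/d$ and $a>A_d\nu^2$. Let $f=0$ and $v_0\in C_b^\infty(\R^d,\R^d)$. Then there is a smooth positive $\mu$ satisfying {\rm(H1)} for which \eqref{eq:sys} has no classical solution.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{s:analysis}.

\subsubsection{Example}
Take $\M^d=\T^3$. A nonnegative $\mu\in C^2(\T^3)$ satisfies $|\nabla\mu|^2\le2|D^2\mu|_0\,\mu$ by Taylor's formula. Hence every $C^2$ probability density satisfies (H1) with $q=2$, even if it vanishes somewhere.

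The hypotheses of \cite[Theorem 1]{LS} imply (H2) for $f=-\nabla p[\rho]$ and $v_0=\nabla h[\rho]$, and they give $v_0[\rho]\in C^3$. That theorem therefore follows from Theorem \ref{t:main} with $P=0$.

For an example with vorticity, let
\begin{equation}\label{eq:ex}
\begin{array}{l}
f[\rho](t,x)=\int_{\T^3}\bar f(x,y)\rho(t,y)\,dy+\hat f(t,x),\\[3pt]
v_0[\rho](x)=\int_{\T^3}\bar v(x,y)\rho(0,y)\,dy+\hat v(x),
\end{array}
\end{equation}
with arbitrary Lipschitz vector fields $\bar f,\hat f,\bar v,\hat v$. These maps are bounded, and Lipschitz both in $x$ and in $\rho$, so (H2) holds. Checking (H3) and (H4) for power laws, we obtain the following.

\begin{corollary}
Let $f,v_0$ be given by \eqref{eq:ex} and let $P(r)=ar^\gamma$. Let $\mu\in C^2(\T^3)$ be a probability density, positive if $\gamma=1$. Then \eqref{eq:sys} has a classical solution on $\T^3$, for every $T>0$, in each of the cases
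$$1\le\gamma<\tfrac53,\ a\in\R;\qquad \gamma=\tfrac53,\ 0\le a\le\tfrac35a_3\nu^2;\qquad \tfrac53\le\gamma<3,\ a<0 .$$
\end{corollary}

\section{Analysis}\label{s:analysis}

Replacing $(\rho,v)$ by $(\rho,\nu^{-1}v)(t/\nu,x)$ and $P$ by $\nu^{-2}P$, we may assume $\nu=1$. Since $P'$ is bounded near $0$, we may normalize $P(0+)=0$. By H\"older's inequality we may assume $q\le d+2$. Under \eqref{eq:P1} we set $\beta=2/d$.

To treat both domains together, we prove the a priori estimates on $\T^d_L=\R^d/L\mathbb Z^d$, uniformly in $L\in\mathbb N$. For the fixed point argument they must also be uniform when $P$ is multiplied by $\theta\in[0,1]$. In Subsections \ref{s:id}--\ref{s:vel} we write $P$ for this product. Then \eqref{eq:P1} and (H4) are unaffected, while \eqref{eq:P2} becomes
\begin{equation}\label{eq:P2t}
\theta(\kappa^{-1}r^\beta-\kappa)\le-P'(r)\le\theta\kappa(1+r^\beta).
\end{equation}

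Put $\A=\partial_t+v\cdot\nabla-\Delta$. By a \emph{regular solution} we mean a $C^\infty$ solution on $[0,T]\times\T_L^d$ of
\begin{equation}\label{eq:reg}
\A v=-\rho^{-1}\nabla P(\rho)+f,\qquad\partial_t\rho+\nabla\cdot(\rho v)+\Delta\rho=0,
\end{equation}
such that $\rho>0$, $\int\rho=1$, and
$$|f|_0,\quad|v(0)|_0,\quad|\rho(T)|_0,\quad I_q(\rho(T))\ \le\ \kappa .$$
In case (H4)(b) we also require $L=1$ and $\rho(T)\ge1/\kappa$.

Unless stated otherwise, integrals are over $\T^d_L$ and constants $C$ depend only on $d,q,\beta,\kappa,T$. Constants $c_d,C_d$ depend only on $d$. In particular they are uniform in $q\in[2,d+2]$.

\subsection{An identity for the velocity and the logarithmic gradient}\label{s:id}
For a regular solution, set
$$z=\nabla\log\rho,\qquad w=(1+|v|^2+|z|^2)^{1/2},$$
$$D_q(t)=\int\rho\,w^{q-2}\big(|\nabla v|^2+|\nabla z|^2\big).$$
The FPK is the adjoint equation of $\A$. Hence, for smooth $\varphi$,
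\begin{equation}\label{eq:dual}
\frac d{dt}\int\rho\varphi=\int\rho\,\A\varphi .
\end{equation}
The FPK can also be written as $\partial_t\rho+\nabla\cdot(\rho(v+z))=0$. Therefore, if $rF'(r)-F(r)=P(r)$, then
\begin{equation}\label{eq:F}
\frac d{dt}\int F(\rho)=-\int P(\rho)\,\nabla\cdot(v+z).
\end{equation}

\begin{lemma}\label{l:id}
For $\Phi\in C^\infty(\R^d\times\R^d)$, a regular solution satisfies
$$\frac d{dt}\int\rho\,\Phi(v,z)=-\int\rho\,Q_\Phi+\int P(\rho)\,\nabla\cdot\big(\Phi_v(v,z)\big)+\int\rho\,f\cdot\Phi_v,$$
where
$$Q_\Phi=\Phi_{v_iv_k}\partial_jv_i\partial_jv_k-\Phi_{z_iz_k}\partial_jz_i\partial_jz_k-\big(\Phi_{z_iv_k}\partial_jv_k+\Phi_{z_iz_k}\partial_jz_k\big)\partial_iv_j .$$
\end{lemma}

\begin{proof}
The FPK gives $\partial_t\log\rho+v\cdot z+\nabla\cdot v+\nabla\cdot z+|z|^2=0$. We differentiate in $x_i$ and use $\partial_iz_j=\partial_jz_i$ to get
$$\A z_i=-\rho^{-1}\partial_j\big(\rho(\partial_iv_j+2\partial_jz_i)\big).$$
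An integration by parts yields
$$\int\rho\,\Phi_{z_i}\A z_i=\int\rho\,\big(\Phi_{z_iv_k}\partial_jv_k+\Phi_{z_iz_k}\partial_jz_k\big)(\partial_iv_j+2\partial_jz_i).$$
By the chain rule,
\begin{align*}
\A\big(\Phi(v,z)\big)={}&\Phi_{v_i}\A v_i+\Phi_{z_i}\A z_i-\Phi_{v_iv_k}\partial_jv_i\partial_jv_k\\
&-2\Phi_{z_iv_k}\partial_jz_i\partial_jv_k-\Phi_{z_iz_k}\partial_jz_i\partial_jz_k .
\end{align*}
Insert these two formulas in \eqref{eq:dual}. The terms $2\Phi_{z_iv_k}\partial_jz_i\partial_jv_k$ cancel, and the momentum equation supplies the terms with $P$ and $f$.
\end{proof}

The mixed derivatives of $\Phi$ appear in $Q_\Phi$ only in a term that is quadratic in $\nabla v$. Strong convexity in $v$ can absorb this term, and the next lemma exploits that.

\begin{lemma}\label{l:saddle}
For $2\le q\le d+2$ there is $\Phi\in C^\infty(\R^d\times\R^d)$ such that
\begin{equation}\label{eq:growth}
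|D\Phi|\le C_dw^{q-1},\qquad|D^2\Phi|\le C_dw^{q-2},
\end{equation}
and
\begin{equation}\label{eq:saddle}
-C_d\jb z^q\le\Phi(v,z)\le C_d\jb v^q,\qquad Q_\Phi\ge w^{q-2}\big(|\nabla v|^2+|\nabla z|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\R^d,[0,2])$ with $\chi(y)=|y|^2$ for $|y|\le1$. Put $R(y,z)=\jb z^q\chi(y/\jb z)$. Then $|D^kR(y,z)|\le C_d\jb z^{q-k}$ for $k=1,2$. For $0<\varepsilon\le1/2$, let
$$\Psi(y,z)=\jb y^q-\jb z^q+\varepsilon\big(R(y,z)-R(z,y)\big),$$
and write $\omega=(1+|y|^2+|z|^2)^{1/2}$. We have $-\jb z^q\le\Psi\le\jb y^q$ and $|D^k\Psi|\le C_d\omega^{q-k}$ for $k=1,2$.

Consider the Hessians in $y$. That of $\jb y^q$ is at least $2\jb y^{q-2}\mathrm{Id}$. That of $R(z,y)$ is bounded by $C_d\jb y^{q-2}$. That of $R(y,z)$ equals $2\jb z^{q-2}\mathrm{Id}$ where $|y|\le\jb z$, and is bounded by $C_d\jb z^{q-2}\le C_d\jb y^{q-2}$ elsewhere. Fixing $\varepsilon$ small in terms of $d$, we get
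$$\Psi_{yy}\ge\big(\jb y^{q-2}+2\varepsilon\jb z^{q-2}1_{\{|y|\le\jb z\}}\big)\mathrm{Id}\ge c_d\,\omega^{q-2}\mathrm{Id}.$$
Since $\Psi(z,y)=-\Psi(y,z)$, we also have $-\Psi_{zz}\ge c_d\,\omega^{q-2}\mathrm{Id}$.

Now set $\Phi(v,z)=N'\Psi(Nv,z)$ with $N\ge1$. At $y=Nv$ we have $w\le\omega\le Nw$, and
$$Q_\Phi\ge N'\omega^{q-2}\Big((c_dN^2-C_dN)|\nabla v|^2+c_d|\nabla z|^2-C_d|\nabla v||\nabla z|\Big).$$
It remains to choose first $N$ and then $N'$ large, depending only on $d$.
\end{proof}

\subsection{Estimates on the density}
We begin with the inequalities that absorb the pressure. They hold at each fixed time.

\begin{lemma}\label{l:ineq}
For any $2\le q\le d+2$,
\begin{equation}\label{eq:z4}
\int\rho\,w^{q-2}|z|^4\le C_dD_q .
\end{equation}
Suppose further that $\|\rho\|_m\le B$ for some $m\ge1$, and put $\lambda=\rho^{m/d}$. Then, for $b\ge1$ and $n\ge2$,
\begin{equation}\label{eq:GN}
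\int\rho^b\lambda^n\le C(d,m,B,b,n)\int\rho^b(1+|z|^n),
\end{equation}
and
\begin{equation}\label{eq:absorb}
\int\rho\,\lambda^4w^{q-2}\le C(d,m,B)\Big(D_q+\int\rho\,w^{q-2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho z=\nabla\rho$, $|z|\le w$ and $|\nabla w|^2\le|\nabla v|^2+|\nabla z|^2$. Hence
$$\int\rho\,w^{q-2}|z|^4=-\int\rho\,\nabla\cdot(w^{q-2}|z|^2z)\le C_d\int\rho\,w^{q-2}|z|^2(|\nabla v|+|\nabla z|),$$
and the Cauchy-Schwarz inequality gives \eqref{eq:z4}.

In the rest of this proof, constants have the dependence stated in the lemma. Summing the embedding $W^{1,1}\subset L^{d/(d-1)}$ over unit cubes shows that it holds on $\T_L^d$ with a constant independent of $L$. So, for Lipschitz $u\ge0$,
\begin{equation}\label{eq:sob}
\int\lambda u\le C_dB^{m/d}\int(u+|\nabla u|).
\end{equation}
The choice $u=\rho^b\lambda^{n-1}$ gives $\int\rho^b\lambda^n\le C\int\rho^b\lambda^{n-1}(1+|z|)$. Young's inequality then gives \eqref{eq:GN}, with a constant that is locally bounded in $n$.

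Next let $\bar\lambda=\min(\lambda,w)$ and $u=\rho\bar\lambda^3w^{q-2}$. Almost everywhere, $|\nabla u|\le Cu(|z|+|\nabla w|/w)$. By \eqref{eq:sob} and Young's inequality,
\begin{align*}
\int\rho\bar\lambda^4w^{q-2}&\le C\int\rho\,w^{q-2}\big(\bar\lambda^3(1+|z|)+\bar\lambda^2|\nabla w|\big)\\
&\le\frac12\int\rho\bar\lambda^4w^{q-2}+C\int\rho\,w^{q-2}\big(1+|z|^4+|\nabla w|^2\big).
\end{align*}
Together with \eqref{eq:z4}, this proves \eqref{eq:absorb} with $\bar\lambda$ in place of $\lambda$. Finally, $\lambda^4w^{q-2}\le\bar\lambda^4w^{q-2}+\lambda^{q+2}$, and $\int\rho\lambda^{q+2}\le C(1+D_q)$ by \eqref{eq:GN} and \eqref{eq:z4}.
\end{proof}

We now fix the exponent $m$. Under \eqref{eq:P1} we take $m=1$. Under \eqref{eq:P2t} we take $m=d/(d-2)$ if $d\ge3$, and $m=1+\beta$ if $d\le2$, so that $\beta<2m/d$.

\begin{lemma}\label{l:Lm}
A regular solution satisfies $\sup_t\|\rho(t)\|_m\le C$.
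\end{lemma}

\begin{proof}
Only the case \eqref{eq:P2t} needs a proof. Let $F(r)=r\int_1^rP(s)s^{-2}ds$, and define
$$K=\frac12\int\rho|v|^2,\quad U=\int F(\rho),\quad I=\int\rho|z|^2,\quad Z=\theta\int\rho^{1+\beta}|z|^2 .$$
For $r\le1$ we have $|F(r)|\le\kappa r$ in case (H4)(a), and $|F(r)|\le C$ in case (H4)(b), where $L=1$. For $r\ge1$, \eqref{eq:P2t} gives $-C\theta r^{1+\beta}\le F(r)\le Cr$.

Apply \eqref{eq:GN} with $\lambda=\rho^{1/d}$, $b=1+\beta$ and $n=2$. Since $r^{1+\beta}\le\varepsilon r^{1+\beta+2/d}+C_\varepsilon r$ for each $\varepsilon>0$, we obtain $\theta\int\rho^{1+\beta}\le C(1+Z)$. Thus
\begin{equation}\label{eq:U}
-C(1+Z)\le U\le C,\qquad U(T)\ge-C .
\end{equation}

By \eqref{eq:z4} with $q=2$, we have $I\le CD_2^{1/2}$. Hence
$$W:=-\int P(\rho)\nabla\cdot z=\int\rho P'(\rho)|z|^2\le CD_2^{1/2}-\kappa^{-1}Z .$$
Lemma \ref{l:id} and \eqref{eq:F} give
\begin{align}
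(K+U)'&=-\int\rho|\nabla v|^2+W+\int\rho f\cdot v,\label{eq:KU}\\
I'&=2\int\rho\big(|\nabla z|^2+\partial_jz_i\partial_jv_i\big).\label{eq:I}
\end{align}
Subtract these, and use $|\nabla(v+z)|^2+|\nabla z|^2\ge\frac13(|\nabla v|^2+|\nabla z|^2)$. The result is
$$(K+U-I)'\le-\tfrac13D_2-\kappa^{-1}Z+CD_2^{1/2}+CK^{1/2}.$$
The quantity $K+U-I$ is at most $C$ at $t=0$ and at least $-C$ at $t=T$. Therefore
\begin{equation}\label{eq:DZ}
\int_0^T(D_2+Z)\,dt\le C+C\int_0^TK^{1/2}dt .
\end{equation}
On the other hand, \eqref{eq:KU} and \eqref{eq:U} imply
$$K(t)\le C(1+Z(t))+C\int_0^T\big(D_2^{1/2}+K^{1/2}\big)\,ds .$$
Integrating this and using \eqref{eq:DZ}, we find $\int_0^TK\le C+C(\int_0^TK)^{1/2}$. So $\int_0^TK\le C$ and $\int_0^TD_2\le C$. Integrating \eqref{eq:I} from $T$ now gives $\sup_tI\le C$. The Sobolev embedding $H^1\subset L^{2m}$, applied to $\sqrt\rho$, finishes the proof.
\end{proof}

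\begin{proposition}\label{p:density}
If $a_d$ is small enough, depending only on $d$, then every regular solution satisfies
$$\sup_t\int\rho\,w^q+\int_0^TD_q\,dt+\int_0^T|\rho(t)|_0^\alpha\,dt\le C,$$
where $\alpha=1+m(q+2-d)/d$. Moreover, $\alpha>\beta$.
\end{proposition}

\begin{proof}
Let $\Pi=\int\rho^{-1}P(\rho)^2w^{q-2}$. For any $\Phi$ satisfying \eqref{eq:growth},
\begin{equation}\label{eq:rhs}
\Big|\int P(\rho)\nabla\cdot\Phi_v\Big|+\Big|\int\rho f\cdot\Phi_v\Big|\le\frac12D_q+C_d\Pi+C\int\rho\,w^{q-1}.
\end{equation}
We claim that, for this constant $C_d$,
\begin{equation}\label{eq:Pi}
C_d\Pi\le\frac14D_q+C\int\rho\,w^{q-2}.
\end{equation}
Under \eqref{eq:P1} we have $|P(\rho)|\le\rho(\kappa+a_d\lambda^2)$. Here $m=B=1$, so the constant in \eqref{eq:absorb} depends only on $d$. Thus \eqref{eq:Pi} holds once $a_d$ is small, and this fixes $a_d$. Under \eqref{eq:P2t} we have $|P(\rho)|\le\rho(C_\varepsilon+\varepsilon\lambda^2)$ for every $\varepsilon>0$, because $\beta<2m/d$. Then \eqref{eq:Pi} follows from Lemma \ref{l:Lm} and \eqref{eq:absorb}.

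Put $Y=\sup_t\int\rho\,w^q$, so that $1\le Y<\infty$. Take $\Phi$ from Lemma \ref{l:saddle}. By Lemma \ref{l:id}, \eqref{eq:rhs} and \eqref{eq:Pi},
$$\frac d{dt}\int\rho\,\Phi+\frac14D_q\le CY^{1-1/q}.$$
By \eqref{eq:saddle}, $\int\rho\,\Phi$ is at most $C$ at $t=0$, where $v$ is bounded. It is at least $-C$ at $t=T$, where $I_q(\rho)$ is bounded. Hence
$$\int_0^TD_q\,dt\le CY^{1-1/q}.$$
The functions $\jb v^q$ and $\jb z^q$ also satisfy \eqref{eq:growth}, so the same estimates give
$$\Big|\frac d{dt}\int\rho\jb v^q\Big|+\Big|\frac d{dt}\int\rho\jb z^q\Big|\le C\big(D_q+Y^{1-1/q}\big).$$
Integrate the first term from $0$ and the second from $T$. This yields $Y\le CY^{1-1/q}$. Therefore $Y\le C$ and $\int_0^TD_q\,dt\le C$.

Let $n=q+2>d$. Apply Morrey's inequality to $\rho^{1/n}$ on cubes of side $R\le1$. By \eqref{eq:z4} and Lemma \ref{l:Lm},
$$|\rho(t)|_0\le C\Big(R^{n-d}\int\rho|z|^n+R^{-d/m}\|\rho\|_m\Big)\le C\big(R^{n-d}D_q+R^{-d/m}\big).$$
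Choosing $R^{n-d+d/m}=(1+D_q)^{-1}$ gives $|\rho(t)|_0^\alpha\le C(1+D_q(t))$, which completes the estimate.

It remains to compare $\alpha$ with $\beta$. Under \eqref{eq:P1}, $\alpha=(q+2)/d>2/d=\beta$. Under \eqref{eq:P2t}, $\alpha=q/(d-2)>\beta$ if $d\ge3$, and $\alpha\ge1+m>\beta$ if $d\le2$.
\end{proof}

\subsection{Estimates on the FPK}
Let $b$ be a measurable vector field on $[s,t]\times\R^d$ with $|b|\le M$, and put $h=t-s$. Let $\Gamma(t,x;s,y)$ be the fundamental solution of $\partial_t+b\cdot\nabla-\Delta$, and let $G_h$ be the heat kernel. Then
\begin{equation}\label{eq:gauss}
C_d^{-1}e^{-C_dM^2h}G_{h/C_d}(x-y)\le\Gamma(t,x;s,y)\le C_de^{C_dM^2h}G_{C_dh}(x-y).
\end{equation}
For $h=1$ and $M\le1$ these are Aronson's bounds (\cite{Ar}). Scaling gives the case $M^2h\le1$. The general case follows from the Chapman-Kolmogorov identity over $\lceil M^2h\rceil$ equal subintervals.

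In the variables $(s,y)$, the kernel $\Gamma$ solves
\begin{equation}\label{eq:fpk}
\partial_s\sigma+\nabla\cdot(\sigma b)+\Delta\sigma=0 .
\end{equation}
Bounded solutions of \eqref{eq:fpk} are determined by their terminal values, by Duhamel's formula and Gronwall's lemma. They are given by
\begin{equation}\label{eq:rep}
\sigma(s,y)=\int_{\R^d}\sigma(t,x)\Gamma(t,x;s,y)\,dx .
\end{equation}

\begin{lemma}\label{l:fpk}
Let $b$ be smooth on $[s,t]\times\T^d_L$ with $|b|\le M$, and let $\sigma$ be a smooth positive solution of \eqref{eq:fpk} of unit mass.
\begin{enumerate}
\item We have $C_d^{-1}e^{-C_dM^2h}\min\sigma(t)\le\sigma(s)\le C_de^{C_dM^2h}|\sigma(t)|_0$.
\item If $L=1$ and $h\le1$, then $e^{-C_d(M^2h+1/h)}\le\sigma(s)\le C_de^{C_dM^2h}h^{-d/2}$.
\item If $M^2h\le1$, then $\int_s^t\|\nabla\sigma(r)\|_1\,dr\le C_d\sqrt h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) follow from \eqref{eq:gauss} and \eqref{eq:rep}, applied to the periodic extensions.

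For (3), fix $x$ and let $u(r,y)=\Gamma(t,x;t-r,y)$. For $0<l\le h$ and $k\in\mathbb Z^d$, let $Q_k$ be the cube of side $\sqrt l$ centred at $x+\sqrt l\,k$, and let $2Q_k$ be its concentric double. Since $M^2\le1/l$, Caccioppoli's inequality and \eqref{eq:gauss} give
$$\int_{l/2}^l\int_{Q_k}|\nabla u|^2\le\frac{C_d}l\int_{l/4}^l\int_{2Q_k}u^2\le C_d\,l^{-d/2}e^{-c_d|k|^2}.$$
The Cauchy-Schwarz inequality and summation over $k$ yield $\int_{l/2}^l\int_{\R^d}|\nabla u|\le C_d\sqrt l$. Summing over $l=2^{-j}h$, $j\ge0$, we get $\int_0^h\int_{\R^d}|\nabla u|\le C_d\sqrt h$. Now (3) follows from \eqref{eq:rep}, periodicity and $\int\sigma(t)=1$.
\end{proof}

\subsection{Estimates on the velocity}\label{s:vel}
The density at time $t$ depends on the velocity at later times, so Gronwall's lemma does not apply directly. We work instead at a maximum point of an exponentially weighted norm.

\begin{proposition}\label{p:velocity}
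Every regular solution satisfies $|v|_0+|\rho|_0\le C$.
\end{proposition}

\begin{proof}
Let $\delta\in(0,1]$, to be chosen at the end. Until then, constants do not depend on $\delta$. Let $(t_*,x_*)$ maximize $e^{-t/\delta}|v(t,x)|$, and put
$$M=e\,|v(t_*,x_*)|,\qquad t_0=\max(0,t_*-\delta).$$
Then $|v|_0\le e^{T/\delta}M$, and
\begin{equation}\label{eq:M}
|v(t)|_0\le M\ \text{ for }t\le\min(T,t_*+\delta),\qquad|v(t_0)|_0\le\kappa+e^{-2}M .
\end{equation}
By Lemma \ref{l:fpk}(1), it is enough to bound $M$. We may assume $t_*>0$ and $M\ge1/\delta$. Set $\tau=1/(2M^2)$, so that $\tau\le\delta$.

We split the pressure force as $\rho^{-1}\nabla P(\rho)=\nabla p(\rho)+g$. In case (H4)(a), we take
$$p(r)=\int_0^r\frac{P'(s)}s\,ds,\qquad g=0 .$$
In case (H4)(b), we take
$$p(r)=\int_1^{\max(r,1)}\frac{P'(s)}s\,ds,\qquad g=1_{\{\rho\le1\}}P'(\rho)z .$$
In both cases $|p(r)|\le C(1+r^\beta)$ and $|g|\le C|z|$.

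Let $\sigma$ solve \eqref{eq:fpk} on $[t_0,t_*]$ with $b=v$, where $\sigma(t_*)$ is any smooth positive probability density. The identity \eqref{eq:dual} also holds for $\sigma$, and it gives
\begin{equation}\label{eq:adj}
\Big|\int\sigma(t_*)v(t_*)\Big|\le2\kappa+e^{-2}M+\int_{t_0}^{t_*}\!\!\int|p(\rho)||\nabla\sigma|+\int_{t_0}^{t_*}\!\!\int\sigma|g| .
\end{equation}

\emph{The term with $p$.} Put $\Lambda(t)=1+|\rho(\min(t,T))|_0^\beta$. Let $s_k=t_*-k\tau$ for the integers $k\ge0$ with $s_k>t_0$. The intervals $J_k=[\max(t_0,s_k-\tau),s_k]$ cover $[t_0,t_*]$.

If $r\in J_k$ and $r'\in[s_k,s_k+\tau]$, then $0\le M^2(r'-r)\le1$. By \eqref{eq:M} and Lemma \ref{l:fpk}(1), $\Lambda(r)\le C\Lambda(r')$. We average over $r'$ and use Lemma \ref{l:fpk}(3) to get
$$\int_{J_k}\int|p(\rho)||\nabla\sigma|\le C\sqrt\tau\,\sup_{J_k}\Lambda\le CM\int_{s_k}^{s_k+\tau}\Lambda\,dt .$$
The intervals $[s_k,s_k+\tau]$ do not overlap. So, by H\"older's inequality and Proposition \ref{p:density},
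\begin{equation}\label{eq:pterm}
\int_{t_0}^{t_*}\!\!\int|p(\rho)||\nabla\sigma|\le CM\int_{t_0}^{t_*+\delta}\Lambda\,dt\le CM\delta^{1-\beta/\alpha}.
\end{equation}

\emph{The term with $g$.} This term occurs only in case (H4)(b), where $L=1$. We write
$$\sigma|z|\le|\nabla\sigma|+\sigma|\nabla\log(\sigma/\rho)| .$$
There are at most $2\delta/\tau$ intervals $J_k$, so $\int_{t_0}^{t_*}\|\nabla\sigma\|_1\,dt\le CM\delta$.

Since $\sigma$ and $\rho$ solve the same FPK, the relative entropy $H=\int\sigma\log(\sigma/\rho)\ge0$ satisfies
$$H'=\int\sigma|\nabla\log(\sigma/\rho)|^2 .$$
Let $t\in[t_0,t_*]$. If $t+\delta\le T$, apply Lemma \ref{l:fpk}(2) to $\rho$ on $[t,t+\delta]$. Otherwise apply Lemma \ref{l:fpk}(1) on $[t,T]$. Since $1\le1/\delta\le M^2\delta$, in either case $-\log\rho(t)\le CM^2\delta$. Combining this with the upper bound of Lemma \ref{l:fpk}(2) for $\sigma$, we find
$$H(t_*-h)\le C\big(M^2\delta+\log(1/h)\big),\qquad0<h\le t_*-t_0 .$$
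For $h=2^{-j}(t_*-t_0)$ with $j\ge1$, the Cauchy-Schwarz inequality gives
$$\int_{t_*-2h}^{t_*-h}\!\int\sigma|\nabla\log(\sigma/\rho)|\le\big(hH(t_*-h)\big)^{1/2}\le C\big(M\sqrt{\delta h}+h^{1/4}\big).$$
Summing over $j$, we conclude that
\begin{equation}\label{eq:gterm}
\int_{t_0}^{t_*}\!\!\int\sigma|g|\le C(M\delta+1).
\end{equation}

\emph{Conclusion.} The bounds \eqref{eq:pterm} and \eqref{eq:gterm} do not depend on $\sigma(t_*)$. Letting $\sigma(t_*)$ concentrate at $x_*$ in \eqref{eq:adj}, we obtain
$$e^{-1}M\le e^{-2}M+CM\big(\delta^{1-\beta/\alpha}+\delta\big)+C .$$
Since $\alpha>\beta$, a small $\delta$ depending only on $d,q,\beta,\kappa,T$ gives $M\le C$.
\end{proof}

\subsection{The proof of the main result}
We prove Theorem \ref{t:main} and Theorem \ref{t:whole}(1) together. From now on $P$ is again the given pressure.

\subsubsection{Linear regularity}\label{s:boot}
We first record a standard bootstrap. Consider a classical solution on a cylinder where $\rho$ has a positive lower bound. No lower bound is needed if $P=0$. Shrinking the cylinder at each step, the local $L^r$ and Schauder estimates (\cite[Chapter IV]{LSU}) give the following, with the corresponding bounds.
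\begin{enumerate}
\item The density is H\"older continuous and $\nabla\rho\in L^r$ for all $r<\infty$, because $(\partial_t+\Delta)\rho$ is the divergence of a bounded field.
\item Hence $v\in W^{1,2}_r$ for all $r<\infty$, and so $v\in C^{(1+\eta)/2,1+\eta}$.
\item Hence $\rho\in C^{1+\eta/2,2+\eta}$.
\item Now $(\partial_t-\Delta)v$ is continuous, and H\"older in $x$ uniformly in $t$. By the regularity of heat potentials (\cite[Chapter 1]{Fr}), $v\in C^{1,2}$.
\end{enumerate}
If $v(0),\mu\in C^{2+\eta}$, these statements hold up to $t=0$ and $t=T$. If $f$, $v(0)$ and $\mu$ are smooth, alternating Schauder estimates for the two equations bound all derivatives. In particular, the second assertion of Theorem \ref{t:main} follows from the first.

\subsubsection{Smooth approximations}
On $\T^d$, take $L_n=1$. Let $\mu_n$ and $v_{0,n}[\rho]$ be the convolutions of $\mu$ and $v_0[\rho]$ with $G_{1/n}$. Let $f_n[\rho]$ be a space-time mollification of $f[\rho]$, extended constantly in time outside $[0,T]$.

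On $\R^d$, take $L_n=n$ large and $\zeta_n=\zeta(\cdot/n)$, where $\zeta\in C_c^\infty((-\frac12,\frac12)^d,[0,1])$ equals $1$ near $0$. Extend $\zeta_n^q\mu/\|\zeta_n^q\mu\|_1$, $\zeta_nv_0$ and $\zeta_nf$ periodically, and mollify them in the same way.

We have $I_q(\zeta_n^q\mu)\le C(1+I_q(\mu))$. Convolution does not increase $I_q$, because $(r,\xi)\mapsto|\xi|^qr^{1-q}$ is convex. So, in both cases and after enlarging $\kappa$, the approximate data satisfy the bounds in the definition of a regular solution. Moreover, $\mu_n$ is smooth and positive, and $\mu_n$, $v_{0,n}$ are bounded in $C^\eta$.

Fix $n$ and let $X=C^{(1+\eta)/2,1+\eta}([0,T]\times\T^d_{L_n},\R^d)$. For $b\in X$, let $\rho_b\in C^{1+\eta/2,2+\eta}$ be the solution of \eqref{eq:fpk} with $\rho_b(T)=\mu_n$. It is positive and has unit mass. In reversed time it is the law of a diffusion with drift $-b$, so
\begin{equation}\label{eq:half}
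d_1(\rho_b(t),\rho_b(s))\le|b|_0|t-s|+\sqrt{2d|t-s|}.
\end{equation}
Let $S[b]$ be the solution $u$ of the linear problem
$$\partial_tu+b\cdot\nabla u-\Delta u=-\rho_b^{-1}\nabla P(\rho_b)+f_n[\rho_b],\qquad u(0)=v_{0,n}[\rho_b].$$
By (H2), \eqref{eq:gauss} and the Schauder estimates, $S:X\to X$ is continuous and maps bounded sets to bounded subsets of $C^{1+\eta/2,2+\eta}$. Hence $S$ is compact.

Suppose that $v=\theta S[v]$ with $\theta\in[0,1]$. Then $(\rho_v,v)$ solves \eqref{eq:reg} with pressure $\theta P$, force $\theta f_n[\rho_v]$ and initial velocity $\theta v_{0,n}[\rho_v]$. By Subsection \ref{s:boot} it is a regular solution, so Proposition \ref{p:velocity} bounds $|v|_0+|\rho_v|_0$. Lemma \ref{l:fpk}(1) and Subsection \ref{s:boot} then bound $v$ in $X$, uniformly in $\theta$.

Schaefer's theorem now provides a fixed point $v_n=S[v_n]$. With $\rho_n=\rho_{v_n}$, we have
$$|v_n|_0+|\rho_n|_0\le C,$$
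where $C$ does not depend on $n$.

\subsubsection{Passage to the limit}
Regard $(\rho_n,v_n)$ as periodic functions on $[0,T]\times\R^d$. By Duhamel's formula, the $\rho_n$ are uniformly H\"older continuous.

Put $p_n=\int_1^{\rho_n}P'(r)r^{-1}dr$. These functions are uniformly bounded. In case (H4)(a) this is immediate, and in case (H4)(b) it follows from Lemma \ref{l:fpk}(1). Each component of $v_n$ therefore solves a scalar equation
$$\partial_tu+v_n\cdot\nabla u-\Delta u=f_{n,i}-\partial_ip_n$$
with uniformly bounded $v_n$, $f_n$ and $p_n$, and with initial values bounded in $C^\eta$. By the De Giorgi-Nash estimate up to the initial time (\cite[Chapter III, Theorem 10.1]{LSU}), the $v_n$ are uniformly H\"older continuous as well.

A subsequence of $(\rho_n,v_n)$ thus converges locally uniformly on $[0,T]\times\R^d$ to a bounded continuous pair $(\rho,v)$. On the torus, \eqref{eq:half} shows that $\rho\in\mathcal D$, and $d_{1T}(\rho_n,\rho)\to0$. By (H2), on either domain, $f_n[\rho_n]\to f[\rho]$ and $v_{0,n}[\rho_n]\to v_0[\rho]$ locally uniformly. In particular, the initial and terminal conditions hold.

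By \eqref{eq:gauss} and \eqref{eq:rep}, the $\rho_n$ have a uniform positive lower bound on each compact subset of $[0,T)\times\R^d$. The interior bounds (1)--(3) of Subsection \ref{s:boot} allow us to pass to the limit in both equations. Step (4) then shows that the limit is of class $C^{1,2}$ for $0<t<T$.

It remains to check the mass, which is clearly $1$ on the torus. On $\R^d$, Fatou's lemma gives $\|\rho(t)\|_1\le1$. Testing the FPK with $\zeta_k$ gives $|\int\zeta_k(\rho(t)-\mu)|\le C/k$, so $\|\rho(t)\|_1=1$. This proves Theorem \ref{t:main} and Theorem \ref{t:whole}(1). \qed

\subsection{The proof of nonexistence}
We prove Theorem \ref{t:whole}(2) along the lines of \cite{CGh}. Here integrals are over $\R^d$, and constants may depend on the solution.

Let $\mu_1$ be the probability density proportional to $e^{-\jb x}$, and let $\mu=\varepsilon^{-d}\mu_1(\cdot/\varepsilon)$. All derivatives of $\log\mu$ of positive order are bounded, so (H1) holds. Suppose that $(\rho,v)$ is a classical solution.

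Since $v$ is bounded and $\log\mu$ is Lipschitz, \eqref{eq:gauss} and \eqref{eq:rep} give $C^{-1}\mu\le\rho(t)\le C\mu$. The pressure force equals $-a\gamma\rho^{\gamma-1}z$, with $\gamma>1$. We can therefore apply Subsection \ref{s:boot} to $\rho/\mu(x_0)$ and $v$ on $[0,T]\times B_1(x_0)$, with bounds independent of $x_0$. It follows that $v$, $z$ and all their derivatives are bounded. As $\rho$ decays exponentially, Lemma \ref{l:id} holds on $\R^d$. So do \eqref{eq:F} with $F=P/(\gamma-1)$, and \eqref{eq:dual} with $\varphi=|x|^2$ or $\varphi=x\cdot v$.

Define
$$E=\int\rho\Big(\frac12|v|^2+v\cdot z\Big)+\frac a{\gamma-1}\int\rho^\gamma .$$
In Lemma \ref{l:id} take $\Phi=\frac12|v|^2+v\cdot z$. Its pressure term cancels that of \eqref{eq:F}, and we get
\begin{equation}\label{eq:E}
E'=-\int\rho\big(|\nabla v|^2-\partial_jv_i\partial_iv_j\big)=-\frac12\sum_{i,j}\int\rho\,(\partial_iv_j-\partial_jv_i)^2\le0 .
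\end{equation}
Since $\frac12|v|^2+v\cdot z\ge-\frac12|z|^2$, this implies
$$E(t)\ge E(T)\ge e_\varepsilon:=\frac a{\gamma-1}\,\varepsilon^{-d(\gamma-1)}\int\mu_1^\gamma-\frac12\varepsilon^{-2}I_2(\mu_1).$$
Set $A_d=I_2(\mu_1)/\big(d\int\mu_1^{1+2/d}\big)$. Under either hypothesis of the theorem, $e_\varepsilon\to+\infty$ as $\varepsilon\to0$.

Let $V=\frac12\int\rho|x|^2$. By \eqref{eq:dual}, $V'=\int\rho\,x\cdot v-d$. Since $\A(x\cdot v)=x\cdot\A v+|v|^2-2\nabla\cdot v$, we also have
$$V''=\int\rho\big(|v|^2+2v\cdot z\big)+d\int P(\rho)=2E+\Big(d-\frac2{\gamma-1}\Big)\int P(\rho)\ge2e_\varepsilon .$$
Consequently,
\begin{align*}
\frac{\varepsilon^2}2\int\mu_1|x|^2=V(T)&\ge V(0)-T|v_0|_0\sqrt{2V(0)}-dT+e_\varepsilon T^2\\
&\ge\Big(e_\varepsilon-\frac12|v_0|_0^2\Big)T^2-dT .
\end{align*}
This inequality involves only the data, and it is false for small $\varepsilon$. \qed

\section{Further remarks}

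\subsection{The range of pressures}
Nonexistence is proved only on $\R^d$. We make no claim on the torus for $a>0$ and $\gamma>1+2/d$. At the critical exponent, the constants $a_d$ and $A_d$ have not been optimized. For decreasing pressures, the restriction $(d-2)\beta<2$ is the one obtained in \cite{CGo} for general Hamiltonians of quadratic growth. For gradient solutions of \eqref{eq:sys} it can be dropped by \cite{CLLP}, and we do not know whether this is so in the presence of vorticity. Uniqueness is not addressed here.

\subsection{The FBSDE and the loss of the Hamiltonian structure}
Given a classical solution, let $X$ solve $dX_s=-v(T-s,X_s)\,ds+\sqrt{2\nu}\,dW_s$, where $W$ is a Brownian motion and $X_0$ has density $\mu$. Then $X_s$ has density $\rho(T-s)$. By It\^o's formula, $Y_s=-v(T-s,X_s)$ satisfies, for $0<s<T$,
$$
\begin{array}{l}
dX_s=Y_s\,ds+\sqrt{2\nu}\,dW_s,\\
dY_s=\big(f[\rho]-\rho^{-1}\nabla P(\rho)\big)(T-s,X_s)\,ds+Z_s\,dW_s,
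\end{array}
$$
with $Z_s=-\sqrt{2\nu}\,\nabla v(T-s,X_s)$ and $Y_T=-v_0[\rho](X_T)$. This McKean-Vlasov FBSDE extends the Hamiltonian system of \cite{LS} to non-conservative forces, and to drivers that depend on the density of $X_s$ and its gradient. The energy $E$, which is conserved for unforced gradient flows, need no longer be constant. In the setting of \eqref{eq:E} with $d=3$, it decreases at the rate $\int\rho\,|\nabla\times v|^2$.

\begin{thebibliography}{99}

\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa (3)}, 22:607--694, 1968.

\bibitem{BD} D. Bresch and B. Desjardins. Existence of global weak solutions for a 2D viscous shallow water equations and convergence to the quasi-geostrophic model. \emph{Comm. Math. Phys.}, 238:211--223, 2003.

\bibitem{Bur} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12:647--702, 1984.

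\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media}, 7:279--301, 2012.

\bibitem{CD} R. Carmona and F. Delarue. Mean field forward-backward stochastic differential equations. \emph{Electron. Commun. Probab.}, 18, 2013. arXiv:1211.4186.

\bibitem{CGh} M. Cirant and D. Ghilli. Existence and non-existence for time-dependent mean field games with strong aggregation. \emph{Math. Ann.}, 383, 2022. arXiv:2011.00798.

\bibitem{CGo} M. Cirant and A. Goffi. Maximal $L^q$-regularity for parabolic Hamilton-Jacobi equations and applications to Mean Field Games. \emph{Ann. PDE}, 7, 2021. arXiv:2007.14873.

\bibitem{CT} M. Cirant and D. Tonon. Time-dependent focusing mean-field games: the sub-critical case. \emph{J. Dynam. Differential Equations}, 31:49--79, 2019.

\bibitem{Ev} L. C. Evans. Adjoint and compensated compactness methods for Hamilton-Jacobi PDE. \emph{Arch. Ration. Mech. Anal.}, 197:1053--1088, 2010.

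\bibitem{FNP} E. Feireisl, A. Novotn\'y, and H. Petzeltov\'a. On the existence of globally defined weak solutions to the Navier-Stokes equations. \emph{J. Math. Fluid Mech.}, 3:358--392, 2001.

\bibitem{Fr} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GP} D. A. Gomes and E. Pimentel. Time-dependent mean-field games with logarithmic nonlinearities. \emph{SIAM J. Math. Anal.}, 47:3798--3812, 2015.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{HMZ} X. Huang, W. Meng, and X. Zhang. Global regularity of the multi-dimensional compressible Navier-Stokes-Korteweg system with large initial data. arXiv:2602.00455, 2026.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. American Mathematical Society, 1968.

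\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Lions} P.-L. Lions. \emph{Mathematical Topics in Fluid Mechanics. Vol. 2: Compressible Models}. Oxford University Press, 1998.

\bibitem{LS} T. Luo and Q. Song. From Mean Field Games to Navier-Stokes equations. arXiv:2107.02657, 2021.

\end{thebibliography}

\end{document}
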